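# Worst-case rates of the inertial Forward–Backward algorithm beyond Nesterov's rule: separable problems and the LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract.** With over-relaxation parameters $n/(n+b)$, $0<b<3$, the inertial Forward–Backward algorithm is known to minimize a convex objective at the rate $O(n^{-2b/3})$. We determine how far this exponent can be improved on two classes of problems. For separable problems, in any finite dimension and with step at most $1/L$, we find the exact order of the worst-case error from iteration $n$ onwards. Its exponent always exceeds $2b/3$. It is given by three rational functions of $b$, with transitions at $b=(\sqrt{33}-3)/4$ and $b=1$. For the LASSO with step $1/L$ the exponent cannot be improved: the bound is attained up to logarithmic factors, by instances which depend on the horizon and whose matrix has orthonormal rows.

**Keywords** Convex optimization · Inertial FB algorithm · Worst-case rate · Adiabatic invariant · LASSO

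**Mathematics Subject Classification** 90C25 · 65K10 · 90C60

## 1 Introduction

Consider the problem
$$\min_{x\in\mathbb R^d}F(x),\qquad F=f+g, \tag{M}$$
under the following hypotheses:

- H.1 $f$ is convex and has an $L$-Lipschitz gradient.
- H.2 $g$ is proper, convex and lower semi-continuous.
- H.3 $F$ has a minimizer $x^*$.

The Forward–Backward algorithm (FB) iterates the map $T(x)=\operatorname{prox}_{\gamma g}(x-\gamma\nabla f(x))$, and its error is $O(1/n)$. The inertial version (i-FB), which goes back to Nesterov [12] and Beck and Teboulle [7], applies $T$ at the point $x_n+\frac n{n+b}(x_n-x_{n-1})$. For $b\ge3$ these parameters satisfy Nesterov's rule and the error is $O(n^{-2})$.

For $0<b<3$, Apidopoulos, Aujol and Dossal [1] proved that
$$F(x_n)-F(x^*)=O(n^{-2b/3}). \tag{1.1}$$
Attouch, Chbani and Riahi [4] independently obtained every smaller exponent. The same rate holds for the continuous model $\ddot x+\frac bt\dot x+\partial F(x)\ni0$ (see [2,4,5], and [14] for the model). There it is optimal, already for $F(x)=|x|$ on the real line [2]. For the algorithm, on the other hand, structure can help. On least squares problems, Kindermann's estimates of the residual polynomials [9] give the exponent $\min\{2,1+b/2\}$.

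We study two classes on which the iteration is nonlinear. The first is the class of separable problems, which contains $|x|$ and all other one-dimensional problems. Theorem 1 shows that the worst-case error from iteration $n$ onwards has the exact order
$$r_b(n)=\begin{cases}
n^{-\frac{2b(b+3)}{3(b+1)}}, & 0<b\le b_0:=\frac{\sqrt{33}-3}{4},\\[2pt]
n^{-\frac{2b(b+2)}{b+3}}, & b_0\le b<1,\\[2pt]
n^{-3/2}(\log n)^2, & b=1,\\[2pt]
n^{-\frac{3(b+1)}{b+3}}, & 1<b<3.
\end{cases} \tag{1.2}$$
Thus the one-dimensional optimality result of [2] does not carry over to the algorithm. At $b=1$, for example, the exponent rises from $2/3$ to $3/2$.

The second class is the LASSO,
$$F(x)=\tfrac12\|Ax-h\|^2+\alpha\|x\|_1. \tag{1.3}$$
Each of its two terms belongs to a class on which (1.1) can be improved. Nevertheless, Theorem 2 shows that for $\gamma=1/L$ the worst-case exponent on the LASSO is exactly $2b/3$. We are not aware of earlier determinations of the worst-case exponent on either class.

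Several ideas come from earlier work. The adiabatic invariance of the action is classical in mechanics [3]. The fact that Nesterov's scheme dissipates more energy than its continuous model is central to [13]. Lower bounds through reversed energy inequalities appear, in continuous time, in [2,5,10]. The closest construction to our LASSO example is due to Morteza [10,11]. He uses oscillations in a widening valley to drive a transverse motion, and obtains non-convergent trajectories of the continuous model for $b<3$. We need a quantitative, discrete form of this mechanism, in which each valley passes a fixed fraction of its energy to the next.

Section 2 collects notation and two energy estimates. Section 3 treats separable problems and Section 4 the LASSO. One computation is deferred to the Appendix.

## 2 Definitions and basic notions

We refer to [6] for proximal operators and Moreau envelopes.

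**Algorithm 1 (i-FB).** Let $0<\gamma\le1/L$, $b\in(0,3)$ and $y_0=x_0$. For $k\ge1$ set
$$x_k=T(y_{k-1}),\qquad y_k=x_k+a_k(x_k-x_{k-1}),\qquad a_k=\frac k{k+b}.$$

Replacing $F$ by $\gamma F$, we take $\gamma=1$ in all proofs. Put $v_k=x_k-x_{k-1}$, $v_0=0$ and $G_k=y_{k-1}-x_k$, so that
$$v_k=a_{k-1}v_{k-1}-G_k. \tag{2.1}$$
The letter $C$ and the constants implied by $\lesssim,\gtrsim,\asymp$ depend only on $b$. We set
$$\lambda=\frac{2b}3,\qquad \pi_k=\prod_{i=1}^{k-1}a_i\asymp k^{-b},\qquad D(t)=\sum_{1\le k\le t}\pi_k .$$
Thus $D(t)\asymp t^{1-b}$, $1+\log t$ or $1$, according as $b<1$, $b=1$ or $b>1$. With
$$\sigma=\max\Big\{\frac{1+\lambda}{2+\lambda},\frac1{1+b}\Big\}\in(\tfrac12,1),$$
where the two terms agree at $b=b_0$, formula (1.2) reads
$$r_b(n)\asymp D(\tau)^2\tau^{\lambda-2}n^{-\lambda}\qquad\text{for }\tau=n^\sigma. \tag{2.2}$$

We use the main estimate of [1] in the following form.

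**Proposition 1 ([1]).** *Let $Q_k=F(x_k)-F(x^*)+\|v_k\|^2+\|x_k-x^*\|^2/k^2$. If $x_{m+1},\dots,x_n$ are generated by i-FB from arbitrary $x_{m-1},x_m$, with $m\ge1$, then $Q_n\lesssim(m/n)^\lambda Q_m$.*

Indeed, Lemma 2 of [1], whose proof involves a single step, gives $E_{k+1}\le(1+\frac{2-\lambda}k+\frac C{k^2})E_k$ for an energy $E_k\asymp k^2Q_k$.

For the lower bounds we need a converse. Suppose that $g=0$ and $f=\varphi$, where $\varphi\ge\varphi(0)=0$ is convex with $1$-Lipschitz gradient. Then $G_{k+1}=\nabla\varphi(y_k)$. Put $p_k=a_kv_k$, $\beta=\lambda(1+b/3)$ and
$$\mathcal E_k=\varphi(y_k)+\frac{\|p_k\|^2}2+\frac\lambda k\langle y_k,p_k\rangle+\frac{\beta\|y_k\|^2}{2k^2},\qquad
d_k=\|G_{k+1}\|^2+\frac{\langle G_{k+1},y_k\rangle-\varphi(y_k)}k .$$
Since $\beta>\lambda^2$ and $\varphi(y)\le2\varphi(x)+\|x-y\|^2$ for all $x,y$, we have
$$\mathcal E_k\asymp\varphi(y_k)+\|p_k\|^2+\|y_k\|^2/k^2\asymp Q_k .$$
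In particular, Proposition 1 applies to $\mathcal E_k$.

**Lemma 1.** *For every $\Gamma\ge1$ there is $\theta=\theta(b,\Gamma)>0$ with the following properties, whenever the recursion holds on the range of indices considered.*

*(i) If $1/\theta\le m\le n$ and $\|y_k\|^2\le\Gamma m^2\mathcal E_k+B_k$ for $m\le k<n$, with $B_k\ge0$, then*
$$n^\lambda\mathcal E_n\ge\theta m^\lambda\mathcal E_m-C\sum_{m\le k<n}k^\lambda(d_k+B_k/k^3).$$

*(ii) Let $n\ge1/\theta$ and $E>0$. Suppose that $E/\Gamma\le\mathcal E_k\le\Gamma E$ and $\|y_k\|\le\theta n\sqrt E$ on $[n,2n]$, and that $\sum_{n\le k<2n}d_k\le\theta E$. Then $\sum_{n\le k<2n}\varphi(y_k)\ge2\theta nE$, and $\varphi(x_k)\ge\theta E$ for some $k\in(n,2n]$.*

The proof is in the Appendix.

## 3 The separable case

We call (M) *separable* if, in some orthonormal coordinates, $f(x)=\sum_if_i(x^{(i)})$ and $g(x)=\sum_ig_i(x^{(i)})$.

**Theorem 1.** *Let $b\in(0,3)$ and $0<\gamma\le1/L$.*

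*(i) For every separable problem and every $n\ge2$,*
$$F(x_n)-F(x^*)\le C\,\frac{\|x_0-x^*\|^2}\gamma\,r_b(n).$$

*(ii) For every sufficiently large $n$ there are a one-dimensional problem, a point $x_0\ne x^*$ and an index $k\in(n,2n]$ such that*
$$F(x_k)-F(x^*)\ge\frac1C\,\frac{|x_0-x^*|^2}\gamma\,r_b(n).$$
*One can take $f=0$. If $\gamma=1/L$, one can instead take $g=0$.*

The next statement follows directly, since the exponent in (1.2) is increasing in $b$ and equals $1$ at $b_0$.

**Corollary 1.** *The supremum of $\sup_{k\ge n}\gamma(F(x_k)-F(x^*))$ over separable problems with $\|x_0-x^*\|\le1$ has the exact order $r_b(n)$. It is $o(1/n)$ if and only if $b>b_0$.*

The strategy for (i) is as follows. Once the iterates oscillate rapidly, the action of the oscillation decays at least like $k^{-b}$ (Lemma 4). The discretization also dissipates energy, and this bounds the energy in terms of the action (Lemma 5). These two facts suffice if rapid oscillation begins before time $n^\sigma$. If it begins later, Proposition 1 suffices.

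### 3.1 The upper bound

The algorithm acts coordinatewise, so we may assume $d=1$, $x^*=0$, $F(0)=0$ and $x_0=-R<0$. The map $T$ is nondecreasing and nonexpansive. Hence $T=\operatorname{prox}_\Phi$ for a proper, convex, lower semi-continuous $\Phi$ [8]. We normalize $\Phi(0)=\min\Phi=0$.

If $x=T(y)>0$, then $y\ge x$ and $y-x\in\partial\Phi(x)$, while $\partial F(x)$ contains $y-x+f'(x)-f'(y)\le y-x$. Integrating, and arguing symmetrically for $x<0$, we get $F\le\Phi$ on the range of $T$. It therefore suffices to bound
$$e_k=\Phi(x_k)+v_k^2/2 .$$
We have $e_1\le R^2/2$ and $G_k\in\partial\Phi(x_k)$. Convexity and (2.1) give
$$\Phi(x_k)\le G_kx_k,\qquad e_k-e_{k+1}\ge\tfrac12(1-a_k^2)v_k^2+\tfrac12G_{k+1}^2. \tag{3.1}$$
The first inequality and (2.1) imply
$$e_{k+2}\lesssim\max\{x_k^2,x_{k+1}^2,x_{k+2}^2\}. \tag{3.2}$$

Fix $n$ with $e_n>0$. All indices below are at most $n$. Call $m$ a *turning index* if $v_m\ne0$ and $v_{m-1}v_m\le0$. The first one is $1$, with $v_1>0$. Denote the next by $m_1$, and put $m_1=\infty$ if there is none.

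If $v_{k-1}>0=v_k$, then $G_k>0$ and $\Phi(x_k)>0$, so $x_k>0$ and $v_{k+1}<0$. By this and its mirror image, the signs of $v_m$ at successive turning indices alternate. We shall use two facts about a turning index $m$ with $v_m>0$, together with their mirror images.

- **(a)** The interval $\{\Phi\le e_m\}$ lies strictly to the right of $x_{m-1}$. Indeed, it contains $x_m$, and $\Phi(x_{m-1})\ge\Phi(x_m)-G_mv_m\ge\Phi(x_m)+v_m^2>e_m$. In particular $x_k>-R$ for all $k\ge1$.
- **(b)** From $m$ up to and including the next turning index (or up to $n$), the $G_i$ are first negative and then nonnegative. Indeed, $G_m<0$, $G_i$ is nondecreasing while $v_i>0$, and $G_i\ge0$ whenever $v_i\le0\le v_{i-1}$.

**Lemma 2.** *If $2\le\ell\le k$, there is no turning index in $(k,k+\ell]$, and $|x_i|\le X$ on $[k,k+\ell]$, then $e_{k+\ell}\lesssim X^2/\ell^2$.*

*Proof.* By (3.2) we may assume that $\ell$ is large. By (b), $G_i$ has constant sign on a subinterval containing at least half of the indices. Since $\sum|v_i|\le2X$, the first and last thirds of this subinterval contain indices $i_1,i_2$ with $|v_{i_1}|,|v_{i_2}|\lesssim X/\ell$. Summing (2.1) gives
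$$\sum_{i_1<i\le i_2}|G_i|\le|v_{i_1}|+|v_{i_2}|+2bX/k\lesssim X/\ell .$$
So some $i\in(i_1,i_2]$ has $|v_i|+\ell|G_i|\lesssim X/\ell$. By (3.1), $e_{k+\ell}\le e_i\lesssim X^2/\ell^2$. ∎

**Lemma 3.** *We have $|x_k|\lesssim RD(k)$ for $1\le k<m_1$, and $k\sqrt{e_k}\lesssim RD(k)$ for $1\le k\le m_1$.*

*Proof.* Let $k<m_1$, and let $j\le k$ be the last index with $G_j<0$. Then $x_j\le0$ and $|G_1|\ge\dots\ge|G_j|$. Induction in (2.1) gives $v_i\ge\frac{i+b}{1+b}|G_i|$ for $i\le j$, so $v_i/(i+b)$ is nonincreasing there. Hence $R\ge\sum_{i\le j}v_i\ge jv_j/2$.

For $j<i\le k$ we have $v_i\le v_j\pi_i/\pi_j$, and therefore
$$x_k\le\frac{2R}{j\pi_j}\sum_{j<i\le k}\pi_i\lesssim RD(k).$$
Here we used $j\pi_j\gtrsim1$ if $b\le1$, and $\sum_{i>j}\pi_i\lesssim j\pi_j$ if $b>1$. The second claim follows from Lemma 2, or from $e_1\le R^2/2$ for small $k$. ∎

Suppose now that $m_1\le n$, and let $W(e)$ be the length of $\{\Phi\le e\}$. By (a) and Lemma 3, $W(e_{m_1})\lesssim RD(m_1)$. So $W$ is finite, nondecreasing and concave. Define the *action* $I$ and the mean width $\omega$ by
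$$I(e)=\int\sqrt{2(e-\Phi)_+}\,dx=\sqrt e\,\omega(e),\qquad \omega(e)=\int_0^1\frac{W(ue)}{\sqrt{2(1-u)}}\,du .$$
Then $\omega$ is nondecreasing and concave, and $\omega\asymp W$. Put
$$V(e)=\int_{\Phi<e}\frac{\Phi}{\sqrt{2(e-\Phi)}}\,dx .$$
Fatou's lemma, applied to $\omega(e)=\int\sqrt{2(1-\Phi/e)_+}\,dx$, shows that the right derivative of $\omega$ is at least $e^{-3/2}V(e)$. By concavity,
$$\omega(e)-\omega(e')\ge(e-e')e^{-3/2}V(e)\qquad(0<e'\le e). \tag{3.3}$$

**Lemma 4.** *There is $\varepsilon_0=\varepsilon_0(b)\in(0,1)$ with the following property. Let $m<m'$ be consecutive turning indices with $m\ge m_1$, and put $e=e_m$, $e'=e_{m'}$. If $\omega(e)\le\varepsilon\min\{m\sqrt e,m'\sqrt{e'}\}$ with $\varepsilon\le\varepsilon_0$, then*
$$\frac{I(e')}{\pi_{m'}}\le\frac{I(e)}{\pi_m}\exp\Big(C\varepsilon^{1/4}\,\frac{\omega(e)-\omega(e')}{\omega(e)}\Big).$$

The error is proportional to the relative loss of width, which will make it summable. The proof has four steps:

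1. Reduce to the case of nearly constant energy.
2. Compare $\sum v_i^2$ with $I(e)$.
3. Compare $\sum\Phi(x_i)$ with $V(e)$.
4. Combine the two comparisons through (3.3).

*Proof.* **Step 1.** By symmetry assume $v_m>0$. By (a) and (b), $x_m\le0<x_{m'-1}$. So $m'\ge m+2$, and (3.2) gives $\omega(e)/\sqrt{e'}\gtrsim1$. Lemma 2, applied to a stretch ending at $m'-1$, then yields
$$\min\{m'-m,m'\}\lesssim\omega(e)/\sqrt{e'}\le\varepsilon m'.$$
Consequently, on $[m,m']$,
$$\pi_i=(1+O(\varepsilon))\pi_m,\qquad a_i=1+O(\varepsilon),\qquad 1-a_i^2=(1+O(\varepsilon))\,2b/m .$$

Put $H_k=e_k/\pi_k^2$, so that $I(e_k)/\pi_k=\sqrt{H_k}\,\omega(e_k)$. If $H_{m'}\le H_m$ there is nothing to prove. Otherwise $e'\ge(1-C\varepsilon)e$. With $P=\omega(e)/\sqrt e$, this and (3.1) give
$$m'-m\lesssim P\le\varepsilon m,\qquad\sum_{m<i\le m'}G_i^2\lesssim\varepsilon e .$$

By (a), $[x_{m-1},x_{m'-1}]$ contains $\{\Phi\le e'\}$, whose length is $\gtrsim P\sqrt e$. Hence $\max_{m\le i<m'}v_i\asymp\sqrt e$. Now use (b), $v_{m'}<0$ and
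$$v_i/\pi_i=v_{i-1}/\pi_{i-1}-G_i/\pi_i. \tag{3.4}$$
With the Cauchy–Schwarz inequality they give
$$\sum_{m<i\le m'}|G_i|\asymp\sqrt e,\qquad\sum_{m<i\le m'}G_i^2\gtrsim\frac eP,\qquad\text{and hence}\qquad\frac1P\lesssim\varepsilon. \tag{3.5}$$

**Step 2.** Let $m<i<m'$ and $x\in[x_{i-1},x_i]$. Then $\Phi(x_i)-|G_i|v_i\le\Phi(x)\le e$, so
$$\sqrt{2(e-\Phi(x))}\le v_i+C\sqrt{\varepsilon e}. \tag{3.6}$$
The interval $[x_{m-1},x_m]$ contributes at most $2e=2I(e)/P$ to $I(e')$. Therefore
$$I(e')\le\sum_{m<i<m'}v_i^2+C\sqrt\varepsilon\,I(e).$$
By concavity of $\omega$, $I(e')\ge(e'/e)^{3/2}I(e)$. So (3.1) gives
$$e-e'\ge(1-C\sqrt\varepsilon)\,\frac bm\,I(e). \tag{3.7}$$

**Step 3.** Call $i\in(m,m')$ *slow* if $v_i\le\varepsilon^{1/4}\sqrt e$, and *fast* otherwise. Integrating over the fast steps, with (3.6) and $\sum|G_i|v_i\lesssim e$, we get
$$V(e)\ge(1-C\varepsilon^{1/4})\sum_{i\text{ fast}}\Phi(x_i)-Ce .$$

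If $i$ is slow, then $\Phi(x_i)\ge3e/4$. So $\Phi\ge e/2$ on an interval of length $e/(4|G_i|)$ between $0$ and $x_i$, which implies $|G_i|\ge e^{3/2}/(8V(e))$. On each of the two index intervals where $G_i$ has constant sign, sum (3.4) between the first and the last slow index. This shows that there are at most $2+C\varepsilon^{1/4}V(e)/e$ slow indices. Altogether,
$$\sum_{m\le i<m'}\Phi(x_i)\le(1+C\varepsilon^{1/4})V(e)+Ce. \tag{3.8}$$

**Step 4.** Inequality (3.1) can be written as
$$e_{i+1}\le a_i^2e_i+(1-a_i^2)\Phi(x_i)-G_{i+1}^2/2 .$$
Using $\log(1+u)\le u$, (3.5) and (3.8), we obtain
$$\frac12\log\frac{H_{m'}}{H_m}\le(1+C\varepsilon^{1/4})\frac{bV(e)}{me}+\frac Cm-\frac1{CP}.$$
The last two terms have a negative sum, because $P\le\varepsilon m$. Put $\delta=1-\omega(e')/\omega(e)$. By (3.7) and (3.3), the first term is at most $(1+C\varepsilon^{1/4})\delta$. Adding $\log(\omega(e')/\omega(e))\le-\delta$ completes the proof. ∎

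**Lemma 5.** *If $m_1\le k\le n/2$, then*
$$e_{2k}\lesssim\min\big\{I(e_k)k^{-1/2},\ (RI(e_k)/k)^{2/3}\big\}.$$

*Proof.* Put $W=W(e_k)$ and $r=\min\{W,R\}$. Since $e_{2k}\le e_k$ and $I(e_k)\asymp W\sqrt{e_k}$, it suffices to prove $e_{2k}\lesssim Wr/k$.

For $E>0$, let $J_E$ be the interval of indices $i\in[k+2,2k]$ with $E/2<e_i\le E$. If it is nonempty, then $E\lesssim r^2$, by (3.2) and $e_1\le R^2/2$. Put $\ell=\lceil r/\sqrt E\rceil$. We claim that if $m$ is a turning index with $v_m>0$ and $[m,m+\ell)\subset J_E$, then
$$\sum_{m\le i<m+\ell}|G_i|\ge\sqrt E/4 .$$

Suppose not. Since $|v_m|\le|G_m|$, we have $|v_i|<\sqrt E/4$ and $\Phi(x_i)>E/4$ throughout the window. Also $x_m<0$, and a crossing $x_{i-1}<0<x_i$ would give $\Phi(x_i)\le G_iv_i<E/16$. So all these $x_i$ lie in $[-r,0)$. Then $|G_i|\ge E/(4r)$ for each of them, a contradiction.

By Cauchy–Schwarz and (3.1), each such window dissipates energy $\gtrsim E^{3/2}/r$. By Lemma 2 and the alternation of signs, every block of $CW/\sqrt E$ consecutive indices of $J_E$ contains such a window after its first index. The energy drops by at most $E$ within $J_E$, so $|J_E|\lesssim Wr/E$. Summing over $E=2^se_{2k}$, $s\ge0$, gives $k-1\lesssim Wr/e_{2k}$. ∎

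*Proof (Theorem 1(i)).* Put $\tau=n^\sigma$. Up to constant factors, $D(t)^2t^{\lambda-2}$ is nonincreasing and $D(t)^2t^{b-1}$ is nondecreasing. If $n\le m_1$, Lemma 3 and (2.2) therefore give the result.

Otherwise choose $\Lambda\asymp RD(m_1)$ with $\Lambda\ge m_1\sqrt{e_{m_1}}$ and $\omega(e_{m_1})\le\varepsilon_0\Lambda$. Let $m$ be the last index in $[m_1,n]$ with $m\sqrt{e_m}\le\Lambda$. Since $|x_m|\lesssim\Lambda$, Proposition 1 for $(f,g)=(0,\Phi)$ gives
$$e_n\lesssim R^2D(m)^2m^{\lambda-2}n^{-\lambda}.$$
This suffices if $m\ge\tau/16$.

Assume $m<\tau/16$. If $\varepsilon_0$ is small enough, every interval $(k,2k]$ with $m\le k\le n/2$ contains a turning index, since otherwise Lemma 2 would give $2k\sqrt{e_{2k}}\le\Lambda$. Apply Lemma 4, with $\varepsilon=\omega(e)/\Lambda$, to all consecutive turning indices from one in $(m,2m]$ to one in $(\lfloor n/4\rfloor,n/2]$. The exponents add up to at most
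$$C\Lambda^{-1/4}\int_0^\Lambda s^{-3/4}\,ds\lesssim1 .$$
Hence
$$I(e_{\lfloor n/2\rfloor})\lesssim(m/n)^bI(e_m)\lesssim\Lambda^2m^{b-1}n^{-b}\lesssim R^2D(\tau)^2\tau^{b-1}n^{-b}.$$
Insert this in Lemma 5. If $b\ge b_0$, then $\tau^{1+b/3}=n^{1/2+b/3}$ and the first bound is $\lesssim R^2r_b(n)$. If $b\le b_0$, then $\tau^{1+b}=n$ and the second bound is $\lesssim R^2(\tau^{1-b}n^{-1-b})^{2/3}=R^2r_b(n)$. ∎

### 3.2 The lower bound

In the example, a barrier launches the iterates at the first step, and a weak constant slope brings them back.

*Proof (Theorem 1(ii)).* Let $K\ge1$ be a constant to be chosen, and let $n$ be large. Until $K$ is fixed, implied constants do not depend on it. Set
$$\tau=\lceil Kn^\sigma\rceil,\quad D=D(\tau),\quad c=\frac D{8\tau^2},\quad E_k=\frac{D^2}{\tau^2}\Big(\frac\tau k\Big)^\lambda,\quad\kappa=\max\{Kc,E_n\}.$$
Take $x_0=-5$ and
$$\Phi(x)=\begin{cases}cx,&x\ge0,\\ \kappa|x|/(1+x),&-1<x\le0,\\ +\infty,&x\le-1.\end{cases}$$
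Let $\varphi\le\Phi$ be the Moreau envelope of $\Phi$. The problems $(f,g)=(0,\Phi)$ and $(\varphi,0)$ have the same iterates, and $\varphi(y_k)=\Phi(x_{k+1})+G_{k+1}^2/2$. By (2.2), it suffices to find $k\in(n,2n]$ with $\varphi(x_k)\gtrsim E_n$.

We have $v_1\ge4$ and $G_k\le c$, so $v_k\ge4\pi_k-ck$. Since $D\ge\pi_1+\pi_2+\pi_3>4/3$,
$$x_\tau\ge-5+4D-D/8\ge D/8 .$$
Conversely, $e_\tau\lesssim E_\tau$. For $\tau\le m_1$ this is Lemma 3. For $\tau>m_1$, (a) and Lemma 3 give $e_\tau\le cx_{m_1-1}\lesssim cD$. Hence $x_\tau\le e_\tau/c\lesssim D$ and $\mathcal E_\tau\asymp E_\tau=64c^2\tau^2$. Proposition 1 and $\Phi(x)\ge c|x|$ now give, for $k\ge\tau$,
$$\mathcal E_k\lesssim E_k,\qquad y_k^2\lesssim\mathcal E_k^2/c^2+\mathcal E_k\lesssim\tau^2\mathcal E_k. \tag{3.9}$$

Next we estimate the $d_i$. From $|G_i|\le2c-G_i$ and (2.1),
$$\sum_{k<i\le2k}|G_i|\lesssim ck+\sqrt{E_k}\lesssim ck .$$
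On $[0,\infty)$ the function $\Phi$ is linear, and on $(-1,0)$ we have
$$|\Phi'|=\kappa(1+\Phi/\kappa)^2,\qquad x\Phi'-\Phi=x^2|\Phi'|,\qquad|x|\le\min\{1,\Phi/\kappa\}.$$
It follows that
$$\sum_{k\le i<2k}\frac{d_i}{E_i}\lesssim\frac{ck\kappa}{E_k}+\frac{ckE_k}\kappa+\frac c\kappa\min\Big\{\frac\kappa{E_k},\frac{E_k}\kappa\Big\}.$$
Sum over $k=2^s\tau\le2n$.

- The first terms add up to $O(cn+Kc^2n/E_n)$.
- The second terms add up to $O(cn)$. For $b\le1$ use $\lambda<1$ and $E_n\le\kappa$. For $b>1$ use $E_k\le8cD\lesssim\kappa$.
- The third terms add up to $O(1/K)$.

By the definition of $\sigma$, we have $cn\lesssim1/K$ for large $n$, and $c^2n/E_n\le n^{1+\lambda}\tau^{-2-\lambda}\le K^{-2}$. Thus
$$\sum_{\tau\le i<2n}d_i/E_i\lesssim1/K .$$

Fix $K$ large. Since $i^\lambda E_i$ is constant, Lemma 1(i) and (3.9) give $\mathcal E_k\asymp E_n$ on $[n,2n]$. There we also have $|y_k|\lesssim\tau\sqrt{E_n}=o(n\sqrt{E_n})$. Lemma 1(ii) completes the proof. ∎

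## 4 The LASSO case

If $A$ has orthogonal columns, problem (1.3) is separable and Theorem 1 applies. With orthogonal rows the worst case is different.

**Theorem 2.** *Let $b\in(0,3)$. For every sufficiently large $n$ there is a problem (1.3), with $AA^\top=\mathrm{Id}$ and a minimizer of norm at most $1$, on which i-FB with $\gamma=1/L=1$ and $x_0=0$ satisfies*
$$F(x_k)-\min F\ge n^{-2b/3}(\log n)^{-C}\qquad\text{for some }k\in[n,\,n(\log n)^C].$$

On the same problem, FB has error at most $1/(2k)$ [7]. Together with Proposition 1, this gives the following.

**Corollary 2.** *With step $1/L$, the worst-case exponent of i-FB over LASSO problems of arbitrary dimension is $2b/3$. For $b<3/2$ its worst-case error exceeds that of FB by a power of $n$.*

**Remark 1.** The instance and its dimension depend on $n$. We do not know whether the logarithmic factors can be removed.

We first show that the LASSO can simulate i-FB on sums of smoothed hinge functions. We then build such a sum, in which energy travels along a chain of increasingly slow oscillators. Each oscillator hands over a fixed fraction of its energy before the discretization can dissipate it. Only $O(\log\log n)$ transfers are needed.

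### 4.1 Reduction to hinge functions

Define $q_c$ by $q_c(0)=0$ and $q_c'(u)=\min\{c,u_+/8\}$. Then $q_c\ge0$ and
$$cu_+-4c^2\le q_c(u)\le cu_+,\qquad0\le uq_c'(u)-q_c(u)\le4c^2. \tag{4.1}$$

**Lemma 6.** *Let $\varphi(z)=\sum_iq_{c_i}(\langle w_i,z\rangle)$ be a finite sum with $\sum_i\langle w_i,z\rangle^2\le5\|z\|^2$. Let $(z_k)$ be the i-FB iterates for $(f,g)=(\varphi,0)$. For every $k$ and $\varepsilon>0$ there is a problem (1.3), with $AA^\top=\mathrm{Id}$ and a minimizer of norm at most $2\|z_0\|+\varepsilon$, whose iterates from $x_0=0$ satisfy $F(x_k)-\min F\ge\varphi(z_k)-\varepsilon$.*

*Proof.* Let $U$ be a tall matrix with $U^\top U=\mathrm{Id}$, and let $o$ be a vector with one entry, called the offset, for each row of $U$. Choose $A$ with orthonormal rows and $A^\top A=\mathrm{Id}-UU^\top$, and put $h=Ao$. Define
$$Z(x)=U^\top(x-o),\qquad\psi(z)=\min_x\big\{\alpha\|x\|_1+\tfrac12\|x-o-Uz\|^2\big\}.$$
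Let $\operatorname{cl}_\alpha$ denote coordinatewise projection onto $[-\alpha,\alpha]$. Then
$$\nabla\psi(z)=U^\top\operatorname{cl}_\alpha(o+Uz),\qquad T(y)=(\mathrm{Id}-\operatorname{cl}_\alpha)(o+UZ(y)).$$
Hence $Z(T(y))=Z(y)-\nabla\psi(Z(y))$, so $Z(x_k)$ is the i-FB sequence of $\psi$. Moreover $F(x)\ge\psi(Z(x))$. If $\nabla\psi(0)=0$, then $x^*=o-\operatorname{cl}_\alpha(o)$ satisfies $Z(x^*)=0$ and $F(x^*)=\psi(0)=\min F$.

Put $u_i=w_i/\sqrt8$ and $\kappa_i=\sqrt2c_i$, so that
$$\nabla\varphi(z)=\sum_iu_i\big(\kappa_i+\operatorname{cl}_{\kappa_i}(\langle u_i,z\rangle-\kappa_i)\big).$$
For small $\alpha$, build $U$ from four groups of rows.

1. For each $i$, take $N_i=\lceil\kappa_i^2/\alpha^2\rceil$ copies of $u_i/\sqrt{N_i}$, with offset $-\alpha$. They contribute $u_i\operatorname{cl}_{\alpha\sqrt{N_i}}(\langle u_i,z\rangle-\alpha\sqrt{N_i})$ to $\nabla\psi(z)$.
2. Take the rows of $\frac12\mathrm{Id}$, with offsets $-2z_0$.
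3. Let $-w$ be the contribution of groups 1 and 2 to $\nabla\psi(0)$. It stays bounded as $\alpha\to0$. Take $N'=\lceil\alpha^{-4}\rceil$ copies of $w/(\alpha N')$, with offset $\alpha+\alpha^{5/2}$. They contribute exactly $w$ when $|\langle w,z\rangle|\le\alpha^{-1/2}$.
4. The sum $S$ of the outer products of the preceding rows is at most $(\frac58+\frac14+o(1))\mathrm{Id}$. Take the rows of $(\mathrm{Id}-S)^{1/2}$, with offset $0$.

Then $U^\top U=\mathrm{Id}$ and $\nabla\psi(0)=0$. Let $\alpha\to0$. Groups 2 and 4 contribute $O(\alpha)$ to the gradient, so $\nabla\psi\to\nabla\varphi$ and $\psi-\psi(0)\to\varphi$ locally uniformly.

The vector $x^*$ vanishes on groups 1 and 4, tends to $-2z_0$ on group 2, and has norm $O(\sqrt\alpha)$ on group 3. So $\|x^*\|\to2\|z_0\|$ and $Z(0)=-U^\top x^*\to z_0$. Hence $Z(x_k)\to z_k$, and
$$F(x_k)-\min F\ge\psi(Z(x_k))-\psi(0)\to\varphi(z_k).\qquad∎$$

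### 4.2 A chain of oscillators

Let $\nu,\eta\in(0,1)$, $c_1>0$, $\delta_1,\dots,\delta_K\in(0,\frac12]$ and $c_{j+1}=\nu\eta\delta_jc_j$. In the variables $(\xi_1,\zeta_1,\dots,\xi_K,\zeta_K,\xi_{K+1})$, put $s_i=\delta_i(\zeta_i+\eta\xi_{i+1})$ and
$$\varphi_j=\sum_{i=j}^K\big[q_{c_i}(\xi_i)+q_{c_i}(-\xi_i)+q_{c_i}(\xi_i-s_i)+q_{c_i}(-\xi_i-s_i)\big].$$
The last two terms form a widening valley as in [11]. Since $\sum_i(4\xi_i^2+2s_i^2)\le5\|z\|^2$, each $\varphi_j$ satisfies the hypothesis of Lemma 6 and has a $1$-Lipschitz gradient.

Run i-FB on $\varphi_1$, starting from $\xi_1=1$ and all other coordinates zero. The *pressure* of stage $j$ is
$$\rho^j_k=\big[q'_{c_j}(\xi_j-s_j)+q'_{c_j}(-\xi_j-s_j)\big](y_k)\in[0,2c_j].$$
Let $\mathcal E^j_k$ be the energy of Section 2, computed with $\varphi_j$ and the coordinates from $\xi_j$ onwards. Given $\Gamma$, we say that stage $j$ is *loaded at time $m$* if
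$$\Gamma^{-1}(c_jm)^2\le\mathcal E_m^j\le\Gamma(c_jm)^2$$
and, when $j>1$, also $\rho_k^{j-1}=0$ for all $k\ge m$. In that case these coordinates follow i-FB for $\varphi_j$ from time $m$ on.

**Lemma 7.** *There are $\nu,\eta,\delta_*\in(0,\frac12]$ and $\Gamma,B\ge1$, depending only on $b$, with the following properties.*

*(i) If $c_1=1/(16\tau^2)$ with $\tau\ge1$, then stage $1$ is loaded at time $\lfloor\tau\rfloor$.*

*(ii) Let stage $j$ be loaded at time $m$, and put $N=m\delta_j^{-2/(2+\lambda)}$. Suppose that $\delta_j\le\delta_*$ and $\min\{m,\delta_j^2N\}\ge1/\delta_*$. Then $\varphi_j(x_k)\ge(c_{j+1}N)^2/B$ for some $k\in[N/B,BN]$. If $j<K$, stage $j+1$ is loaded at some time in $[N/B,BN]$.*

*Proof.* By (2.1), coordinates whose gradient has norm at most $a$ throughout have speed $O(ak)$ and displacement $O(ak^2)$ at time $k$. We use this repeatedly.

For (i), the whole gradient is $O(c_1)$, and $|\partial_{\xi_1}\varphi_1|\le2c_1$ gives $|\xi_1(y_k)-1|\le4c_1k^2\le\frac14$ for $k\le\tau$. So $\mathcal E^1_{\lfloor\tau\rfloor}\asymp\tau^{-2}\asymp(c_1\tau)^2$, and any sufficiently large $\Gamma$ works.

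For (ii), we choose constants in the order $\mu,M,\nu,\Gamma,\eta,\delta_*$. The symbols $\lesssim,\gtrsim,\asymp$ do not depend on them. Starred symbols may depend on all of them except $\delta_*$.

Drop the index $j$. Write $\xi'=\xi_{j+1}$, $c'=c_{j+1}$ and $\chi=\delta c$. All vectors are restricted to the coordinates from $\xi$ onwards, and coordinates are evaluated at $y_k$. The coordinates after $\xi$ start at zero and have gradient $O(\chi)$, so their norm is $O(\chi k^2)$. With (4.1), we obtain for $k\ge m$
$$c|s|\lesssim\chi^2k^2,\qquad c|\xi|-4c^2\le\varphi_j(y_k)\le2c|\xi|+C\chi^2k^2, \tag{4.2}$$
$$d_k\lesssim c^2,\qquad\|y_k\|\lesssim\mathcal E_k/c+c+\chi k^2. \tag{4.3}$$

**Step 1: the time of transfer.** Let $t$ be the first index $k\ge m$ with $\mathcal E_k\le(\chi k/\mu)^2$. It exists by Proposition 1, and $t>m$ if $\delta_*$ is small. Since $c^2m^{2+\lambda}=\chi^2N^{2+\lambda}$, Proposition 1 at time $t-1$ gives $t\lesssim_*N$.

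By (4.3) and Proposition 1, $\|y_k\|^2\lesssim\Gamma m^2\mathcal E_k+c^2+\chi^2k^4$. So Lemma 1(i) gives
$$\chi^2N^{2+\lambda}\lesssim_*c^2t^{1+\lambda}+\chi^2t^{2+\lambda}.$$
As $c^2\le\chi^2N$, we conclude that $t\asymp_*N$. Put $E=(\chi t/\mu)^2$. For small $\delta_*$ we have $\delta\le\mu^2$ and $\delta^2t\ge1$, hence $c^2t\le\mu^2E$.

**Step 2: the oscillator pushes $\zeta$.** Proposition 1 gives
$$\mathcal E_k\lesssim E(t/k)^\lambda\qquad(k\ge t). \tag{4.4}$$
We have $\mathcal E_{t-1}\ge E/4$, and $\|y_k\|^2\lesssim t^2\mathcal E_k$ on $[t-1,2t]$. For small $\mu$, Lemma 1(i) started at $t-1$ therefore gives $\mathcal E_k\asymp E$ on $[t,2t]$. On this interval (4.3) yields $\|y_k\|\lesssim\mu t\sqrt E$ and $\sum d_k\lesssim\mu^2E$.

Thus Lemma 1(ii) applies for small $\mu$. It proves the first assertion of (ii), and it also gives $\sum_{t\le k<2t}\varphi_j(y_k)\gtrsim tE$.

By (4.2) and (4.4), $c|\xi|\gtrsim E$ for a fixed proportion of the indices in $[t,2t)$, whereas $c|s|+c^2\lesssim\mu^2E$. Fix $\mu$ small enough that $|\xi|-s\ge8c$, and hence $\rho_k\ge c$, at these indices. The $\zeta$-velocity obeys $v^\zeta_{k+1}=a_kv^\zeta_k+\delta\rho_k$ with $\rho_k\ge0$. Therefore
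$$v^\zeta_k\gtrsim\chi t(t/k)^b\quad(k\ge2t),\qquad\zeta\gtrsim\chi t^2\quad(k\ge3t). \tag{4.5}$$

By (4.2) and (4.4), $c|\xi|\lesssim E(t/k)^\lambda+\mu^2E/t$, whereas $c\delta\zeta\gtrsim\mu^2E$ for $k\ge3t$. Since $t\ge1/\delta_*$, we can fix an integer $M\ge3$ such that
$$|\xi|\le\delta\zeta/2\qquad\text{for all }k\ge m':=Mt. \tag{4.6}$$

**Step 3: the next oscillator receives energy.** Let $j<K$. The force on $\xi'$ differs from $\eta\delta\rho_k$ by at most $2c'$. Hence $v^{\xi'}_{m'}\ge\eta v^\zeta_{m'}-2c'm'$. Since $c'=\nu\eta\chi$, (4.5) lets us fix $\nu$, independently of $\eta$, so that $v^{\xi'}_{m'}\ge c'm'$.

The coordinates from $\xi'$ onwards have gradient $O(\eta\chi)=O(c'/\nu)$. So
$$(c'm')^2\lesssim\mathcal E^{j+1}_{m'}\lesssim(c'm'/\nu)^2,$$
and we fix $\Gamma=C/\nu^2$ with $C$ large.

**Step 4: the stages decouple.** We prove by induction that $\rho_k=0$ for all $k\ge m'$. Suppose $\rho_i=0$ for $m'\le i<k$. Proposition 1 for $\varphi_{j+1}$ and (4.1) give $c'|\xi'|\lesssim\Gamma(c'm')^2$ at $y_k$. Thus
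$$\eta|\xi'|\lesssim\eta^2\,\Gamma\nu M^2\chi t^2 .$$
By (4.5), we can fix $\eta$ so small that $\eta|\xi'|\le\zeta/2$. Then (4.6) gives $s\ge\delta\zeta/2\ge|\xi|$, that is, $\rho_k=0$. So stage $j+1$ is loaded at $m'\asymp_*N$. ∎

*Proof (Theorem 2).* Choose
$$\tau_{j+1}=\tau_j^{5/4},\qquad c_1=\frac1{16\tau_1^2},\qquad\delta_j=(\tau_j/\tau_{j+1})^{1+\lambda/2}.$$
Since $\lambda<2$, we have $\delta_j^2\tau_{j+1}\ge\tau_{j+1}^{1/5}$. The $\tau_j$ grow doubly exponentially. So there is $\tau_*=\tau_*(b)\ge3$ such that, whenever $\tau_1\ge\tau_*$,
$$\delta_j\le\delta_*,\qquad B^{-j}\min\{\tau_j,\delta_j^2\tau_{j+1}\}\ge1/\delta_*\qquad\text{for all }j.$$
We may assume $B\ge2$. By Lemma 7 and induction, each stage $j\le K$ is loaded at a time in $[B^{-j}\tau_j,B^j\tau_j]$. Applying the lemma to stage $K$, we find
$$k\in[B^{-K-1}\tau_{K+1},B^{K+1}\tau_{K+1}]$$
such that
$$\varphi_1(x_k)\ge\varphi_K(x_k)\ge B^{-2K-1}(c_{K+1}\tau_{K+1})^2\ge C^{-K}\tau_1^{\lambda-2}\tau_{K+1}^{-\lambda}.$$

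Given a large $n$, choose $K\ge1$ and $\tau_1\in[\tau_*,\tau_*^{5/4}]$ with $\tau_{K+1}=n(\log n)^{C_1}$. Since $(5/4)^K\le\log\tau_{K+1}\le2\log n$, both $B^{K+1}$ and $C^K$ are at most $(\log n)^{C_1}$ for a suitable $C_1=C_1(b)$. Then $n\le k\le n(\log n)^{2C_1}$ and $\varphi_1(x_k)\ge n^{-\lambda}(\log n)^{-C}$.

Lemma 6 transfers this bound, up to a factor $2$, to a LASSO problem with a minimizer of norm at most $3$. Dividing $h$ and $\alpha$ by $3$ and enlarging $C$ completes the proof. ∎

## Appendix

*Proof (Lemma 1).* Write $y,p,G$ for $y_k,p_k,G_{k+1}$, and $y',p'$ for $y_{k+1},p_{k+1}$. Then
$$p'=a_{k+1}(p-G),\qquad y'=y-G+p',\qquad a_{k+1}=1-b/k+O(k^{-2}).$$
Let $\mathcal R$ denote any term that is $O(\|G\|^2+\mathcal E_k/k^2)$. Convexity and direct expansion give
$$\begin{aligned}
\varphi(y')&\ge\varphi(y)+\langle G,p\rangle+\mathcal R,\\
\tfrac12\|p'\|^2&=\tfrac12\|p\|^2-\langle G,p\rangle-\tfrac bk\|p\|^2+\mathcal R,\\
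\langle y',p'\rangle&=(1-\tfrac bk)\langle y,p\rangle+\|p\|^2-\langle G,y\rangle+k\mathcal R,\\
\frac{\|y'\|^2}{2(k+1)^2}&=\frac{\|y\|^2}{2k^2}-\frac{\|y\|^2}{k^3}+\frac{\langle y,p\rangle}{k^2}+\mathcal R .
\end{aligned} \tag{A.1}$$
Add these relations with weights $1$, $1$, $\lambda/(k+1)$ and $\beta$. Since $b-\lambda=\lambda/2$ and $\beta-\lambda(1+b)=-\lambda^2$, we obtain
$$\mathcal E_{k+1}\ge\Big(1-\frac\lambda k-\frac C{k^2}\Big)\mathcal E_k-C\Big(d_k+\frac{\|y_k\|^2}{k^3}\Big).$$

(i) The sequence $u_k=k^\lambda\mathcal E_k$ satisfies
$$u_{k+1}\ge\Big(1-\frac C{k^2}-\frac{C\Gamma m^2}{k^3}\Big)u_k-Ck^\lambda(d_k+B_k/k^3).$$
For $m$ large in terms of $\Gamma$, the factors lie in $[\frac12,1]$ and their product is at least $e^{-C\Gamma}$. Iterating proves (i).

(ii) Summing the third line of (A.1) over $n\le k<2n$ gives
$$\sum\|p_k\|^2\le\sum\varphi(y_k)+C\Big(\max_{[n,2n]}\|y_k\|\|p_k\|+n\sum d_k+\Gamma E\Big)\le\sum\varphi(y_k)+C\Gamma\theta nE .$$
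Hence $nE/\Gamma\le\sum\mathcal E_k\lesssim\sum\varphi(y_k)+\Gamma\theta nE$, which gives the first claim for small $\theta$. The second follows from $\varphi(x_{k+1})\ge\varphi(y_k)-\|G_{k+1}\|^2\ge\varphi(y_k)-\theta E$. ∎
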